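\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nab}[1]{\Vert #1\Vert_{[a,b]}}
\newcommand{\nba}[1]{\Vert #1\Vert_{(\beta,\alpha)}}

\title{A short proof of the pointwise error bounds for the Chebyshev--Jackson
series in the block SS--RR method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CJ--SS--RR method of Jia and Liu computes the eigenpairs of a real symmetric
matrix whose eigenvalues belong to an interval $[a,b]\subseteq[-1,1]$. Its
convergence rests on three pointwise error bounds for the Chebyshev--Jackson (CJ)
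expansion of a polynomial times the step function of $[a,b]$. They hold outside
the interval, inside it, and at an end other than $\pm1$. We obtain all three,
with their constants, from one inequality with a short self-contained proof. The
concavity of the sine sequence that generates the damping factors replaces the
fourth moment estimate for the kernel, and a single difference formula handles
the three positions. The proof also reduces the term of order $d^{-3}\Delta^{-4}$
to one of order $(d\Delta)^{-3}$, where $d$ is the series degree and $\Delta$ is
the angular distance from the point to the nearest other end. For $-1<a<b<1$, the
bounds of Jia and Liu for the search subspace then follow under their hypotheses,
with Markov's inequality for the first derivative as the only quoted result.
\end{abstract}

\noindent\textbf{Key words.} CJ series expansion, pointwise convergence, positive
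kernel, concave sequence, block SS--RR method, symmetric eigenvalue problem

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 41A10, 42A10

\section{Introduction}\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric, and suppose that we want its
$n_{ev}$ eigenvalues in an interval $[a,b]$, counted with multiplicity, together
with their eigenvectors. The Sakurai--Sugiura (SS) method \cite{SS}, its block
Rayleigh--Ritz (RR) version \cite{IS} and the FEAST eigensolver \cite{Polizzi}
extract them from moments defined by contour integrals. Evaluating these integrals
by quadrature leads to shifted linear systems, which can be expensive to solve.

A polynomial approximation of the moments needs only products with $A$. Jia and
Zhang \cite{JZ} used the Chebyshev--Jackson (CJ) series for the zeroth moment and
bounded its pointwise error. Jia and Liu \cite{JL} treated moments of every order
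and introduced the CJ--SS--RR method. Their main result
\cite[Theorems 3.3, 3.5 and 3.6]{JL} gives explicit error bounds for the expansion
of degree $d$. The bounds have order $d^{-3}$ outside $[a,b]$, $d^{-2}$ inside it,
and $d^{-1}$ at an end lying in the interior of the spectral interval. They lead
to the convergence theorems for the method \cite[Theorems 4.4 and 4.6]{JL}, which
also guide the choice of $d$ in its refined variant \cite{JL2}.

The proof in \cite{JL}, the only one that we know, writes the expansion as a
convolution. It takes the positivity of the kernel from Rivlin \cite{Rivlin}, and
bounds for its first, second and fourth moments from \cite{Rivlin,JZ}. The last of
these requires computing a combination of damping factors in which the leading
terms cancel. The convolution is then split and estimated separately for each
position of the point. In related work, Shah, Urschel and West \cite{SUW} found
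the sharp asymptotic constant of the same kernel for Lipschitz functions, and Xu,
Ni, Li and Zhang \cite{XNLZ} proved first order pointwise bounds for the step
function under Lanczos damping. Neither result gives the three bounds above.

We give a shorter proof, based on two observations. First, the kernel is a
multiple of the squared modulus of a trigonometric polynomial whose coefficients
form a concave sequence. The second differences of that sequence sum to zero, and
only two of them are positive. This bounds the kernel at every point, so the
fourth moment is not needed. Second, the symmetrized error integrand is locally an
empty sum, a first difference or a second difference, according as the step
function equals $0$, $\frac12$ or $1$. One integration therefore proves the three
bounds together, and with a better dependence on the distance to the ends.

The tools are classical. The factorization of the kernel and its second moment
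estimate are in \cite[Section 1.1.2]{Rivlin}; see also \cite{KPM}. We include
their proofs. Summing by parts twice is the usual treatment of trigonometric sums
with convex coefficients \cite[Chapter V]{Zygmund}. Fourth power decay for the
sine window is known in quantum phase estimation, where it is derived from a
closed formula \cite{HHL,RIK}. Symmetrizing the integrand goes back to the
classical convergence tests for Fourier series, and \cite{JL} does so at interior
points. Our contribution is the combination of these tools into one argument, and
the sharper bound that results.

Section~\ref{sec:method} recalls the method. Section~\ref{sec:CJ} contains the
whole proof of the pointwise bounds. Section~\ref{sec:conv} deduces the
convergence results for the search subspace, and section~\ref{sec:concl}
concludes.

We write $\Vert f\Vert_I=\sup_I|f|$, $\mathcal{R}(X)$ for the range of a matrix
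$X$, $\mathcal{P}_m$ for the real polynomials of degree at most $m$, and $T_j$ for
the Chebyshev polynomials, $T_j(\cos\theta)=\cos j\theta$. The eigenpairs of $A$
are $(\lambda_j,x_j)$ with orthonormal $x_j$. The wanted eigenvalues come first,
$b\ge\lambda_1\ge\cdots\ge\lambda_{n_{ev}}\ge a$, and the others follow in any
order.

\section{The CJ--SS--RR method}\label{sec:method}

After a shift and a scaling, the spectrum $\lambda(A)$ lies in $[-1,1]$ and
$-1\le a<b\le1$. Let $h$ equal $1$ on $(a,b)$, $\frac12$ at $a$ and $b$, and $0$
elsewhere. Fix a degree $d\ge1$ and put
\[
  N=d+2,\qquad \omega=\pi/N .
\]
For a real polynomial $p$, the CJ expansion of $ph$ is
\begin{equation}\label{eq:Fd}
  F_d(p)=\frac{c_0}{2}+\sum_{j=1}^d\rho_{j,d}\,c_jT_j,\qquad
  c_j=\frac2\pi\int_a^b\frac{p(t)T_j(t)}{\sqrt{1-t^2}}\dd t,
\end{equation}
with the damping factors
\begin{equation}\label{eq:rho}
  \rho_{j,d}=\frac{\sin((j+1)\omega)}{N\sin\omega}
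  +\Bigl(1-\frac{j+1}{N}\Bigr)\cos j\omega .
\end{equation}
In particular, $\rho_{0,d}=1$ and $\rho_{1,d}=\cos\omega$.

Given $V\in\mathbb{R}^{n\times\ell}$ and $M\ge1$, the method replaces the moments
$A^kh(A)V$ by the blocks of
\[
  S=\bigl(F_d(1)(A)V,\ F_d(t)(A)V,\ \ldots,\ F_d(t^{M-1})(A)V\bigr)
\]
and performs a Rayleigh--Ritz projection onto $\mathcal{R}(S)$. As $F_d$ is
linear,
\begin{equation}\label{eq:member}
  F_d(p)(A)v\in\mathcal{R}(S)\qquad
  \text{for } p\in\mathcal{P}_{M-1} \text{ and } v\in\mathcal{R}(V).
\end{equation}

\section{The pointwise error of the CJ series expansion}\label{sec:CJ}

Let $\alpha=\arccos a$ and $\beta=\arccos b$, so that $0\le\beta<\alpha\le\pi$,
and set
\[
  g(\theta)=p(\cos\theta)h(\cos\theta),\qquad q_d(\theta)=F_d(p)(\cos\theta).
\]
The function $g$ is even and $2\pi$-periodic, with cosine coefficients $c_j$.
Hence $\int_{-\pi}^{\pi}g(\theta+\phi)\cos j\phi\dd\phi=\pi c_j\cos j\theta$, and
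\eqref{eq:Fd} becomes
\begin{equation}\label{eq:conv}
  q_d(\theta)=\int_0^\pi\frac{g(\theta+\phi)+g(\theta-\phi)}{2}\,w(\phi)\dd\phi,
  \qquad
  w(\phi)=\frac1\pi\Bigl(1+2\sum_{j=1}^d\rho_{j,d}\cos j\phi\Bigr).
\end{equation}
Note that $\int_0^\pi w(\phi)\dd\phi=1$.

\begin{lemma}\label{lem:kernel}
For $d\ge1$, the kernel $w$ satisfies
\begin{align}
  0\le w(\phi)&\le\frac{2\pi^5}{N^3\phi^4}, && 0<\phi\le\pi,\label{eq:decay}\\
  \int_0^\pi\phi^r w(\phi)\dd\phi&\le\Bigl(\frac{\pi^2}{2N}\Bigr)^r,
  && r=0,1,2.\label{eq:mom}
\end{align}
\end{lemma}

\begin{proof}
Let $s_k=\sin k\omega$ for $0\le k\le N$ and $s_k=0$ for all other integers $k$,
and let $\hat s(\phi)=\sum_k s_k\ee^{\ii k\phi}$. For $0\le j\le d$,
\[
  2\sum_k s_ks_{k+j}
  =\sum_{k=1}^{N-j-1}\bigl(\cos j\omega-\cos((2k+j)\omega)\bigr)
  =(N-j-1)\cos j\omega+\frac{\sin((j+1)\omega)}{\sin\omega},
\]
because $2\sin\omega\cos x=\sin(x+\omega)-\sin(x-\omega)$ makes the sum telescope.
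The right side is $N\rho_{j,d}$, and the left side vanishes for $j>d$. Therefore
$w=\frac{2}{\pi N}|\hat s|^2\ge0$.

The second differences $y_k=s_{k+1}-2s_k+s_{k-1}$ sum to zero. We have
$y_0=y_N=\sin\omega$, and every other $y_k$ is nonpositive because the sine is
concave on $[0,\pi]$. Thus $\sum_k|y_k|=4\sin\omega$, and
\[
  4\sin^2(\phi/2)\,|\hat s(\phi)|=\Bigl|\sum_k y_k\ee^{\ii k\phi}\Bigr|
  \le4\sin\omega\le\frac{4\pi}{N}.
\]
Since $\sin(\phi/2)\ge\phi/\pi$ on $[0,\pi]$, we get
$|\hat s(\phi)|\le\pi^3/(N\phi^2)$, which gives \eqref{eq:decay}.

The same sine inequality reads $\phi^2\le\frac{\pi^2}{2}(1-\cos\phi)$. Integration
against $w$ bounds the second moment by
$\frac{\pi^2}{2}(1-\rho_{1,d})=\frac{\pi^2}{2}(1-\cos\omega)\le(\pi\omega/2)^2$.
This is \eqref{eq:mom} for $r=2$. The case $r=0$ was noted above, and $r=1$
follows by the Cauchy--Schwarz inequality.
\end{proof}

For $0<\Delta\le\pi$, integrating \eqref{eq:decay} yields
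\begin{equation}\label{eq:tail}
  \int_\Delta^\pi w(\phi)\dd\phi\le
  E_d(\Delta):=\frac{2\pi^5}{3N^3}\Bigl(\frac1{\Delta^3}-\frac1{\pi^3}\Bigr)
  \le\frac{\pi^6}{2N^3\Delta^4}.
\end{equation}
Here the last step is $x(1-x^3)\le3x(1-x)\le\frac34$ with $x=\Delta/\pi$.

As in \cite{JL}, define for $\theta\in[0,\pi]$
\[
  \Delta_\theta=\begin{cases}
    \min\{|\theta-\alpha|,|\theta-\beta|\}, & \theta\ne\alpha,\beta,\\
    \min\{\alpha-\beta,\,2\pi-2\alpha\}, & \theta=\alpha,\\
    \min\{\alpha-\beta,\,2\beta\}, & \theta=\beta.
  \end{cases}
\]
This number vanishes only if $\theta=\alpha=\pi$ or $\theta=\beta=0$, and then the
bounds of \cite{JL} are void. Otherwise it is the distance from $\theta$ to the
nearest other point of $\{\pm\alpha,\pm\beta\}+2\pi\mathbb{Z}$.

\begin{theorem}\label{thm:main}
Let $p$ be a real polynomial, $d\ge1$, and $\theta\in[0,\pi]$ with
$\Delta_\theta>0$. Put $r=2h(\cos\theta)\in\{0,1,2\}$ and
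$L_0=0$, $L_1=\nba{g'}$, $L_2=\nba{g''}$. Then
\begin{equation}\label{eq:main}
  |q_d(\theta)-g(\theta)|\le
  \Bigl(1+\frac r2\Bigr)\nab{p}\,E_d(\Delta_\theta)
  +\frac{L_r}{2}\Bigl(\frac{\pi^2}{2N}\Bigr)^r .
\end{equation}
In particular,
\begin{equation}\label{eq:three}
  |q_d(\theta)-g(\theta)|\le\begin{cases}
    \dfrac{\pi^6\Vert g\Vert_{(0,\pi)}}{2\Delta_\theta^4(d+2)^3},
      & \theta\notin[\beta,\alpha],\\[3ex]
    \dfrac{\pi^6\Vert g\Vert_{(0,\pi)}}{\Delta_\theta^4(d+2)^3}
      +\dfrac{\pi^4\nba{g''}}{8(d+2)^2},
      & \theta\in(\beta,\alpha),\\[3ex]
    \dfrac{3\pi^6\Vert g\Vert_{(0,\pi)}}{4\Delta_\theta^4(d+2)^3}
      +\dfrac{\pi^2\nba{g'}}{4(d+2)},
      & \theta\in\{\alpha,\beta\}.
  \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $P(\phi)=p(\cos\phi)$ and
$D(\phi)=g(\theta+\phi)+g(\theta-\phi)-2g(\theta)$. Since
$2g(\theta)=rP(\theta)$, we always have $|D(\phi)|\le(2+r)\nab{p}$.

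If $0<\phi<\Delta_\theta$, exactly $r$ of the two points $\theta\pm\phi$ lie in
$(\beta,\alpha)$, where $g=P$. The rest lie in
$(-\beta,\beta)\cup(\alpha,2\pi-\alpha)$, where $g=0$. So $D(\phi)$ is the sum of
$P(\theta\pm\phi)-P(\theta)$ over those $r$ points. This sum is empty for $r=0$.
Otherwise it is, up to sign, an $r$th difference of $P$ with step $\phi$ and nodes
in $[\beta,\alpha]$, and the mean value theorem bounds its modulus by
$L_r\phi^r$. Consequently,
\[
  |D(\phi)|\le(2+r)\nab{p}\,\mathbf{1}_{[\Delta_\theta,\pi]}(\phi)+L_r\phi^r,
  \qquad 0<\phi\le\pi,
\]
where $\mathbf{1}_I$ is the indicator function of $I$. By \eqref{eq:conv},
$q_d(\theta)-g(\theta)=\frac12\int_0^\pi D(\phi)w(\phi)\dd\phi$, so
Lemma~\ref{lem:kernel} and \eqref{eq:tail} give \eqref{eq:main}. The last
inequality in \eqref{eq:tail} and $\nab{p}=\Vert g\Vert_{(0,\pi)}$ turn
\eqref{eq:main} into \eqref{eq:three}.
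\end{proof}

The three lines of \eqref{eq:three} are Theorems 3.3, 3.5 and 3.6 of \cite{JL}.

\begin{remark}\label{rk:sharp}
The first term of \eqref{eq:main} is at most
$\frac43\pi^5(N\Delta_\theta)^{-3}\nab{p}$. It cannot be replaced by
$CN^{-3}\Delta_\theta^{-\sigma}\nab{p}$ with $\sigma<3$ and $C$ independent of $d$
and $\theta$. Indeed, take $p=1$ and $-1<a<b<1$, so that every $L_r$ is zero. Then
$0\le q_d\le1$ by \eqref{eq:conv}, and $q_d(\alpha)\to\frac12$ by \eqref{eq:main}.
Bernstein's inequality for trigonometric polynomials of degree at most $d$
\cite[Chapter 4]{DL} gives
$\Vert q_d'\Vert_{\mathbb{R}}\le d\Vert q_d\Vert_{\mathbb{R}}\le d$. The error at
$\theta=\alpha+1/(4N)$ is therefore at least $\frac14-o(1)$ as $d\to\infty$,
whereas $N^{-3}\Delta_\theta^{-\sigma}\to0$.
\end{remark}

\section{The convergence of the search subspace}\label{sec:conv}

In this section we assume $-1<a<b<1$. Then
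$\Delta_*=\min_{\lambda\in\lambda(A)}\Delta_{\arccos\lambda}$ is positive. Choose
any $\gamma$, and define $\chi$, as follows:
\begin{equation}\label{eq:gamma}
  \gamma\ge2E_d(\Delta_*),\qquad \chi=\frac{\pi^2(M-1)^2}{(b-a)(d+2)} .
\end{equation}

In place of $\Delta_*$, Jia and Liu use the least angular distance $\Delta_{\min}$
from an end of $[a,b]$ to the neighboring eigenvalue on either side of that end.
Their bounds presuppose that these four neighbors exist, which forces $-1<a<b<1$,
and that $\Delta_{\min}>0$. We then have $\Delta_{\min}\le\Delta_{\arccos\lambda}$
for each eigenvalue $\lambda\ne a,b$, as $\arccos$ is monotone. The same holds for
$\lambda=a,b$, because $\Delta_{\min}$ is at most each of $\alpha-\beta$,
$\pi-\alpha$ and $\beta$. Thus $\Delta_{\min}\le\Delta_*$, and by \eqref{eq:tail}
the choice
\begin{equation}\label{eq:JLgamma}
  \gamma=\frac{\pi^6}{\Delta_{\min}^4(d+2)^3}
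\end{equation}
is admissible. With it, \eqref{eq:eig} and \eqref{eq:ratio} below are exactly the
bounds in Theorems 4.4 and 4.6 of \cite{JL}.

We use A.~A.~Markov's inequality \cite[Chapter 4]{DL}:
\begin{equation}\label{eq:markov}
  \nab{f'}\le\frac{2m^2}{b-a}\nab{f}\qquad\text{for } f\in\mathcal{P}_m .
\end{equation}
Its extension to higher derivatives, which \cite{JL} invokes, is not needed.

\begin{theorem}\label{thm:eig}
Let $-1<a<b<1$, $d\ge1$, and let $\gamma,\chi$ be as in \eqref{eq:gamma}. For
$p\in\mathcal{P}_{M-1}$ and $\lambda\in\lambda(A)$,
\begin{equation}\label{eq:eig}
  |F_d(p)(\lambda)-p(\lambda)h(\lambda)|\le\nab{p}\cdot\begin{cases}
    \gamma, & \lambda\notin[a,b],\\
    \gamma+\chi^2/2, & \lambda\in(a,b),\\
    \gamma+\chi/2, & \lambda\in\{a,b\}.
  \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $m=M-1$ and $K=2m^2/(b-a)$, so that $\chi=K\pi^2/(2N)$. As $E_d$ is
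decreasing, \eqref{eq:main} reduces the claim to $L_r\le K^r\nab{p}$ for $r=1,2$.
This is trivial for $m=0$. For $m\ge1$, the chain rule, \eqref{eq:markov} and
$1\le2/(b-a)$ give $L_1\le\nab{p'}\le K\nab{p}$ and
\[
  L_2\le\nab{p''}+\nab{p'}\le\frac{2\bigl((m-1)^2+1\bigr)}{b-a}\nab{p'}
  \le K^2\nab{p}.\qedhere
\]
\end{proof}

It remains to insert the usual test polynomial for block Krylov subspaces
\cite{Saad,Jia}; here we follow \cite{JL}. Fix $1\le i\le n_{ev}$, let $\Xi_i$ be
the set $\{\lambda_1,\ldots,\lambda_{i-1}\}$, and assume that
\begin{equation}\label{eq:hyp}
  \lambda_i\notin\Xi_i,\qquad k:=M-1-|\Xi_i|\ge0,\qquad
  \lambda_{i+\ell}>a\ \text{ if } i+\ell\le n_{ev}.
\end{equation}
The first two conditions are stated in \cite[Theorem 4.6]{JL}, and the third is
needed for the constants of that theorem to be defined. Put
$m_i(t)=\prod_{\lambda\in\Xi_i}(t-\lambda)$ and
$\kappa_i=\nab{m_i}/|m_i(\lambda_i)|$. If $i+\ell\le n_{ev}$, let
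\[
  Q_i(t)=T_k\Bigl(1+\frac{2(t-\lambda_{i+\ell})}{\lambda_{i+\ell}-a}\Bigr),
  \qquad \varepsilon_i=\frac{\kappa_i}{Q_i(\lambda_i)};
\]
otherwise let $Q_i=1$ and $\varepsilon_i=0$. Finally, set
\begin{gather*}
  \tau_i=\frac{\kappa_iQ_i(b)}{Q_i(\lambda_i)},\qquad
  \hat\gamma_i=\gamma\tau_i,\qquad
  \hat\delta_i=\frac{\chi^2\tau_i}{2},\qquad
  \hat\eta_i=\frac{\chi\tau_i}{2},\\
  \mu_i=\hat\gamma_i+\max\Bigl\{\varepsilon_i+\hat\delta_i,\
        \frac{\varepsilon_i}{2}+\hat\eta_i\Bigr\},\qquad
  \nu_i=\begin{cases}
    1-\hat\gamma_i-\hat\delta_i, & \lambda_i\in(a,b),\\
    \frac12-\hat\gamma_i-\hat\eta_i, & \lambda_i\in\{a,b\}.
  \end{cases}
\end{gather*}

\begin{theorem}\label{thm:subspace}
In the setting of Theorem~\ref{thm:eig}, assume \eqref{eq:hyp} and $\nu_i>0$, and
let $\mathcal{J}_i=\{1,\ldots,n\}\setminus\{i,\ldots,i+\ell-1\}$. Then some
$p\in\mathcal{P}_{M-1}$ with $F_d(p)(\lambda_i)\ne0$ satisfies
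\begin{equation}\label{eq:ratio}
  \max_{j\in\mathcal{J}_i}\frac{|F_d(p)(\lambda_j)|}{|F_d(p)(\lambda_i)|}
  \le\frac{\mu_i}{\nu_i}.
\end{equation}
If moreover $i+\ell-1\le n$ and $B=(x_i,\ldots,x_{i+\ell-1})^TV$ is nonsingular,
then the first column $v_i$ of $VB^{-1}$ satisfies
\begin{equation}\label{eq:angle}
  \tan\angle(\mathcal{R}(S),x_i)\le\frac{\mu_i}{\nu_i}\tan\angle(v_i,x_i).
\end{equation}
\end{theorem}

\begin{proof}
We have $|T_k|\le1=T_k(1)$ on $[-1,1]$, and $T_k$ is nondecreasing on
$[1,\infty)$. Hence $Q_i(\lambda_i)\ge1$ and $\nab{Q_i}=Q_i(b)$. The polynomial
$p=m_iQ_i/(m_i(\lambda_i)Q_i(\lambda_i))$ thus lies in $\mathcal{P}_{M-1}$ and has
$p(\lambda_i)=1$ and $\nab{p}\le\tau_i$. Also $p(\lambda_j)=0$ for $j<i$. For
$i+\ell\le j\le n_{ev}$ we have $|Q_i(\lambda_j)|\le1$, so
$|p(\lambda_j)|\le\varepsilon_i$. Therefore
$|p(\lambda_j)h(\lambda_j)|\le\varepsilon_ih(\lambda_j)$ for all
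$j\in\mathcal{J}_i$. Now \eqref{eq:eig} gives $|F_d(p)(\lambda_j)|\le\mu_i$ for
these $j$ and $F_d(p)(\lambda_i)\ge\nu_i$, which proves \eqref{eq:ratio}.

By the definition of $B$, $v_i=x_i+\sum_{j\in\mathcal{J}_i}\xi_jx_j$ for some
$\xi_j$. The matrix $F_d(p)(A)$ multiplies the component along $x_j$ by
$F_d(p)(\lambda_j)$. By \eqref{eq:ratio}, applying it to $v_i$ multiplies the
tangent of the angle with $x_i$ by at most $\mu_i/\nu_i$. The resulting vector
lies in $\mathcal{R}(S)$ by \eqref{eq:member}, and \eqref{eq:angle} follows.
\end{proof}

\begin{remark}
Let $\epsilon>0$. With the choice \eqref{eq:JLgamma}, the condition
$\gamma\le\epsilon$ means $d+2\ge\pi^2\epsilon^{-1/3}\Delta_{\min}^{-4/3}$. This
is the origin of the exponent $4/3$ in the degree selection of \cite{JL,JL2}. With
$\gamma=2E_d(\Delta_*)$, it suffices that
$d+2\ge(4\pi^5/(3\epsilon))^{1/3}\Delta_*^{-1}$. The requirements on $d$ that come
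from $\chi$ are unchanged.
\end{remark}

\section{Conclusion}\label{sec:concl}

The three pointwise bounds of Jia and Liu follow from the single inequality
\eqref{eq:main}. Its proof uses the concavity of the sine sequence, the value of
one damping factor and the mean value theorem, after a direct verification that
the kernel is a square. It needs neither the fourth moment of the kernel nor a
separate estimate of the convolution for each position, and it lowers the power of
$1/\Delta_\theta$ from four to three. For $-1<a<b<1$, Markov's inequality then
gives their error bound at the eigenvalues, and under their hypotheses one test
polynomial gives their bound for the search subspace.

\end{document}
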